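# Superlinear Dikin Steps in Semidefinite Programming: A Step Length Rule under Strict Complementarity and a Sharp Limit without It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual Dikin step method of De Klerk et al. (1998) is studied on primal and dual strictly feasible semidefinite programs of order $n\ge2$. The search direction is kept, and only the common step length is varied. An explicit rule retains the worst-case bound of $O(\tau_0nL)$ iterations, where $\tau_0\ge2$ bounds the eigenvalue ratio of $XZ$ at the start and $L$ is the logarithm of the required gap reduction. If a strictly complementary solution exists, the rule converges superlinearly, with any prescribed three-step order below $4/3$. In general, Dikin steps with a bounded eigenvalue ratio can be superlinear only if strict complementarity fails in at most $n/9$ dimensions. Examples show that the constant $1/9$ is sharp.

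**Keywords:** semidefinite programming, affine scaling, Dikin steps, superlinear convergence, strict complementarity

## 1. Introduction

In the affine scaling method of Dikin (1967), the current point determines the direction, and only the step length remains to be chosen. Jansen et al. (1996) gave a primal-dual method of this kind for linear programming (LP). De Klerk et al. (1998) extended it to semidefinite programming (SDP), and Mohammad-Nezhad and Terlaky (2017) to symmetric cones. These analyses give polynomial complexity through linear convergence with a ratio close to one. For long steps of constant length, Bruin et al. (2014) found chaotic behaviour in a model of the LP method.

In this paper we ask: *on which problems can the choice of step lengths alone make primal-dual Dikin steps converge superlinearly?*

The closest earlier result concerns the primal method for LP. Tsuchiya and Monteiro (1996) made it superlinear by alternating long steps with steps of ratio about $1/2$, which act as Newton steps for a centering problem. We borrow this idea. For the primal-dual SDP method it is not enough by itself, because off-diagonal blocks carry an error that calls for a different step length, namely $2/3$. The classical primal-dual affine scaling direction, which differs from the Dikin direction, yields superlinear methods for linear complementarity problems (Potra, 2008).

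For SDP, superlinear convergence under strict complementarity is known for predictor-corrector methods, for example those of Kojima et al. (1998) and Luo et al. (1998). These use separate centering directions, and the latter reaches a higher order than ours. We know of no published superlinear result for the primal-dual Dikin direction, even for LP.

Without strict complementarity, a large class of Newton-based methods for linear complementarity problems cannot be superlinear (Monteiro and Wright, 1994). Known remedies identify the degenerate variables and modify their equations (Mizuno, 1996). For SDP, higher derivatives of a reparametrized path can be used under a regularity condition (Mohammad-Nezhad et al., 2026). We show that the unmodified Dikin direction is sometimes superlinear without strict complementarity, and we determine how much degeneracy this permits.

### 1.1. The semidefinite programming problem

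We consider

$$\text{(P)}\quad \min\{\operatorname{Tr}(CX):\ \operatorname{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$

$$\text{(D)}\quad \max\Big\{b^Ty:\ \sum_i y_iA_i+Z=C,\ Z\succeq0\Big\}.$$

The matrices are symmetric of order $n\ge2$, and the $A_i$ are linearly independent. We omit $y$, which is determined by $Z$. A strictly feasible pair $(X,Z)$ is assumed to exist throughout.

Let $\mathcal L$ be the space of symmetric matrices orthogonal to all $A_i$. The *defect* of the problem is

$$d:=\min\{n-\operatorname{rank}X-\operatorname{rank}Z:\ (X,Z)\text{ optimal}\}.$$

Strict complementarity means $d=0$.

### 1.2. The Dikin direction

For a strictly feasible pair, put

$$\mu:=\frac{\operatorname{Tr}(XZ)}{n},\qquad \nu:=\frac{\operatorname{Tr}((XZ)^2)}{\operatorname{Tr}(XZ)}.$$

Let $D\succ0$ be the Nesterov–Todd scaling matrix, defined by $DZD=X$. The Dikin direction is the unique solution of

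$$\Delta X+D\,\Delta Z\,D=-\frac{XZX}{\nu},\qquad \Delta X\in\mathcal L,\quad \Delta Z\in\mathcal L^\perp. \tag{1}$$

This is a positive multiple of the direction of De Klerk et al. (1998).¹ It is normalized so that the step to $(X+\alpha\Delta X,Z+\alpha\Delta Z)$ multiplies the duality gap by exactly $1-\alpha$.

A *run* is an infinite sequence of strictly feasible pairs $(X^k,Z^k)$ generated by such steps, with arbitrary lengths $\alpha_k\in(0,1)$. Its relative gaps are $g_k:=\mu_k/\mu_0$. We call it *superlinear* if $g_k^{1/k}\to0$. This requires $\sup_k\alpha_k=1$.

### 1.3. Measures of centrality

We use

$$\kappa:=\frac{\lambda_{\max}(XZ)}{\lambda_{\min}(XZ)},\qquad \delta:=\Big(\sum_i\big(\lambda_i(XZ)/\mu-1\big)^2\Big)^{1/2}.$$

They satisfy $\delta\le\sqrt n\,(\kappa-1)$. The central path $(X(\mu),Z(\mu))$ consists of the feasible pairs with $XZ=\mu I$, $\mu>0$.

### 1.4. The algorithm

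The algorithm takes short steps until the iterate is well centered. It then repeats a cycle of three trial lengths for as long as they are accepted.

> **Input.** A strictly feasible pair $(X^0,Z^0)$.
>
> **Parameters.** An accuracy $\varepsilon\in(0,\operatorname{Tr}(X^0Z^0))$; a bound $\tau_0\ge\max\{2,\kappa(X^0Z^0)\}$; an exponent $\gamma\in(0,1/3)$; the short step length $\alpha_s:=1/(8n\tau_0)$.
>
> Set $(X,Z):=(X^0,Z^0)$ and $j:=0$. While $\operatorname{Tr}(XZ)>\varepsilon$:
>
> 1. Solve (1), and put $g:=\operatorname{Tr}(XZ)/\operatorname{Tr}(X^0Z^0)$.
> 2. If $j=0$ and $\kappa\le1+g^{3\gamma/2}$, set $j:=1$. We call this an *opening*.
> 3. If $j=1,2,3$, try $\alpha:=\frac23,\ \frac12,\ 1-g^\gamma$, respectively. *Accept* the trial if the new pair is positive definite and has $\kappa\le1+((1-\alpha)g)^{\gamma/2}$, and then set $j:=(j\bmod3)+1$. Otherwise *reject* it and set $j:=0$.
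> 4. If $j=0$, set $\alpha:=\alpha_s$.
> 5. Set $X:=X+\alpha\Delta X$ and $Z:=Z+\alpha\Delta Z$.

Each iteration solves (1) once. With $L:=\ln(\operatorname{Tr}(X^0Z^0)/\varepsilon)$, we prove the following.

- The algorithm stops within $\lceil8\tau_0nL\rceil$ iterations. If $d=0$, then eventually $g_{k+3}\le g_k^{1+\gamma}$, so a fixed problem with a fixed start needs only $O(\log L)$ iterations as $L\to\infty$ (Theorem 5.1). Neither nondegeneracy nor uniqueness of the solution is needed.
- A superlinear run with $\kappa\le\tau$ can exist only if $d\le\bar\beta(\tau)(n-d)$, where

$$\bar\beta(\tau):=\begin{cases}0,&1\le\tau\le2,\\ (\tau-2)/\tau^2,&2\le\tau\le4,\\ 1/8,&\tau\ge4.\end{cases} \tag{2}$$

  In particular $d\le n/9$ (Theorem 6.1).
- Whenever this inequality holds, with $d\ge1$ and $n-d$ even, some problem of order $n$ and defect $d$ has arbitrarily fast runs with $\kappa\le\tau$ (Theorem 6.2).

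Section 2 collects facts on scaling and the central path, and Section 3 treats the short step. Section 4 describes a step of arbitrary length near a strictly complementary solution. The algorithm is analysed in Section 5, and the case $d>0$ in Section 6.

### 1.5. Notation

We write $\langle A,B\rangle=\operatorname{Tr}(AB)$ and $A\circ B=\frac12(AB+BA)$. The norms $\|\cdot\|$ and $\|\cdot\|_2$ are the Frobenius and spectral norms. A superscript $+$ refers to the pair after a step. Constants in $O(\cdot)$ may depend on the problem, the start and the parameters $\tau_0,\gamma$, but not on the iteration.

## 2. Scaling and the central path

### 2.1. The scaled space

Put

$$V=D^{-1/2}XD^{-1/2}=D^{1/2}ZD^{1/2},\qquad D_X=D^{-1/2}\Delta XD^{-1/2},\qquad D_Z=D^{1/2}\Delta ZD^{1/2}.$$

Then $V^2$ is similar to $XZ$, and (1) gives

$$D_X+D_Z=D_V:=-V^3/\nu,\qquad \langle D_X,D_Z\rangle=0.$$

The product $X^+Z^+$ is similar to $N:=(V+\alpha D_X)(V+\alpha D_Z)$, whose symmetric part is

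$$M=V^2-\frac{\alpha}{\nu}V^4+\alpha^2D_X\circ D_Z. \tag{3}$$

Taking traces confirms that $\mu^+=(1-\alpha)\mu$. We measure the last term by $\omega:=\|D_X\circ D_Z\|/\mu$.

For nonsingular $T$ and $c>0$, consider the change of variables

$$X\mapsto TXT^T,\qquad Z\mapsto c\,T^{-T}ZT^{-1}. \tag{4}$$

It sends $\mathcal L$ to $T\mathcal LT^T$ and $D$ to $c^{-1/2}TDT^T$, and it multiplies $\mu$ and $\nu$ by $c$. Hence it maps Dikin steps to Dikin steps of the same length. The matrices $V,D_X,D_Z$ are multiplied by $c^{1/2}$ and conjugated by a common orthogonal matrix. Thus $\kappa$, $\delta$ and $\omega$ do not change.

### 2.2. The central path

We use two known results.

**(F1)** As $\mu\downarrow0$, the central path converges to an optimal pair $(X^*,Z^*)$. For some integer $q\ge1$, the map $s\mapsto(X(s^q),Z(s^q))$ extends analytically to $s=0$. This is the Puiseux expansion of a bounded semialgebraic curve; see Mohammad-Nezhad et al. (2026, Section 3.5).

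**(F2)** If $d=0$, then $X^*+Z^*\succ0$ and $\|X(\mu)-X^*\|+\|Z(\mu)-Z^*\|=O(\mu)$ (Luo et al., 1998).

Orthogonality of $\mathcal L$ and $\mathcal L^\perp$ gives, for every feasible pair and every $\mu>0$,

$$\langle X,Z(\mu)\rangle+\langle X(\mu),Z\rangle=\langle X,Z\rangle+n\mu. \tag{5}$$

**Lemma 2.1.** *If $(X,Z)$ is feasible and $\langle X,Z\rangle\le n\mu$, then $X\preceq2nX(\mu)$. If it is strictly feasible with $\langle X,Z\rangle=n\mu$ and $\kappa\le\tau$, then also $X(\mu)\preceq2n\tau X$. The same statements hold for $Z$.*

**Proof:** By (5), $\operatorname{Tr}(X(\mu)^{-1}X)+\operatorname{Tr}(Z(\mu)^{-1}Z)\le2n$, which gives the upper bounds. Under the further assumptions, $X\succeq(\mu/\tau)Z^{-1}\succeq X(\mu)/(2n\tau)$, and likewise for $Z$. □

**Lemma 2.2.** *Let a strictly feasible pair be scaled by (4) so that $\mu=1$ and $X(1)=Z(1)=I$. If $\delta\le0.15$, then*

$$\|V-I\|\le0.53\,\delta,\qquad \|D^{\pm1/2}-I\|\le0.55\,\delta.$$

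**Proof:** We have $\|V^2-I\|=\delta$ and $V\succeq0.92I$, so $\|V-I\|\le\delta/1.92$. Equation (5) reads $\operatorname{Tr}(V(D+D^{-1}))=2n$. Since $\operatorname{Tr}(V^2)=n$,

$$\operatorname{Tr}\big(V(D^{1/2}-D^{-1/2})^2\big)=2n-2\operatorname{Tr}V=\|V-I\|^2.$$

Hence $\|D^{1/2}-D^{-1/2}\|\le\delta/(1.92\sqrt{0.92})\le0.55\,\delta$. Finally, $1$ lies between $s$ and $1/s$ for every eigenvalue $s$ of $D^{1/2}$. □

## 3. Feasibility and centering of the short step

In this section we scale so that $\mu=1$. Let $w_i$ be the eigenvalues of $W:=V^2$. Then $1\le\nu\le w_{\max}\le1+\delta$, and

$$\omega\le\|D_X\|\,\|D_Z\|\le\tfrac12\|D_V\|^2=\frac{\operatorname{Tr}(W^3)}{2\nu^2}\le\frac{n\,w_{\max}}{2\nu}. \tag{6}$$

The first lemma adapts the argument of De Klerk et al. (1998, Section 3).

**Lemma 3.1.** *If $\kappa\le\tau_0$, where $\tau_0\ge2$, then the step of length $\alpha_s$ is strictly feasible and $\kappa^+\le\tau_0$.*

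**Proof:** Let $0\le\alpha\le\alpha_s$ and $\ell:=w_{\min}\ge1/\tau_0$. The function $\phi(w)=w-\alpha w^2/\nu$ is increasing on $[0,\tau_0\ell]$. By (3), the eigenvalues of $M$ lie between $\phi(\ell)-\alpha^2\omega$ and $\phi(\tau_0\ell)+\alpha^2\omega$.

Since $(\tau_0+1)\alpha n/2\le(\tau_0-1)\ell$, inequality (6) gives

$$(\tau_0+1)\alpha^2\omega\le\frac{\alpha}{\nu}\tau_0(\tau_0-1)\ell^2=\tau_0\phi(\ell)-\phi(\tau_0\ell).$$

Thus $M\succ0$, and its condition number is at most $\tau_0$.

It follows that $N$ is nonsingular for all these $\alpha$. By continuity, both of its factors remain positive definite. The eigenvalues of $N$ are then real. Testing with real eigenvectors shows that they lie between the extreme eigenvalues of $M$. □

**Lemma 3.2.** *Under the same assumptions, the step of length $\alpha_s$ satisfies*

$$\delta^+\le(1-c_s)\,\delta+c_s\,\frac{\omega}{4n},\qquad c_s:=\frac{\alpha_s}{2\tau_0(1-\alpha_s)}.$$

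**Proof:** Write $\alpha=\alpha_s$, $\theta=1-\alpha$ and $a=\alpha/\theta$. Since $N-M$ is skew-symmetric,

$$(\theta\delta^+)^2=\operatorname{Tr}\big((N-\theta I)^2\big)\le\|M-\theta I\|^2.$$

With $R:=W(W-\nu I)/\nu$, equation (3) therefore gives

$$\delta^+\le\|W-I-aR\|+a\alpha\omega.$$

Because $\operatorname{Tr}R=0$, we have

$$\sigma:=\langle W-I,R\rangle=\sum_i\frac{w_i}{\nu}(w_i-\nu)^2\ge\frac{\delta^2}{\tau_0},\qquad \|R\|^2\le\tau_0\sigma.$$

As $a\tau_0\le1$, it follows that

$$\|W-I-aR\|^2\le\delta^2-a\sigma\le(1-2c_s)\delta^2\le(1-c_s)^2\delta^2.$$

It remains to note that $a\alpha=c_s/(4n)$. □

## 4. The Dikin step near a strictly complementary solution

Assume $d=0$. By (F2) and a fixed change of variables (4), we may take

$$X^*=P:=\begin{pmatrix}I&0\\0&0\end{pmatrix},\qquad Z^*=Q:=\begin{pmatrix}0&0\\0&I\end{pmatrix}.$$

Either block may be empty. We split a symmetric matrix $A$ into the parts

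$$A_{(0)}=PAP,\qquad A_{(1)}=PAQ+QAP,\qquad A_{(2)}=QAQ.$$

### 4.1. Local coordinates

As is usual in the study of the central path, we rescale the blocks by powers of $t:=\sqrt\mu$. With $T_t:=P+Q/t$, define

$$\hat X=T_tXT_t=I+\xi,\qquad \hat Z=t^{-2}T_t^{-1}ZT_t^{-1}=I+\zeta.$$

This change has the form (4). It fixes $(P,Q)$ and makes the gap equal to $n$. We decompose the error $u:=(\xi,\zeta)$ into three orthogonal parts,

$$u_j:=(\xi_{(j)},\zeta_{(2-j)}),\qquad j=0,1,2.$$

Other pairs of matrices are decomposed in the same way.

**Lemma 4.1.** *On the central path, $\|u\|=O(t)$ as $t\downarrow0$. For a general strictly feasible pair, $\kappa-1=O(\|u\|)$ if $\|u\|$ is small, and $\|u\|=O(\delta+t)$ if $\delta$ and $t$ are small.*

**Proof:** On the central path, (F2) gives $u_0=O(t^2)$ and $u_1=O(t)$. The diagonal blocks of $\hat X\hat Z=I$ then give $u_2=O(t^2)$. The second assertion follows from $\hat X\hat Z=I+O(\|u\|)$.

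For the third, a further change (4), with $c=1$ and $T=I+O(t)$, moves the central pair with the same gap to $(I,I)$. By Lemma 2.2, the given pair is then $(I,I)+O(\delta)$. □

Let $\Pi_t$ be the orthogonal projector onto $\mathcal L_t:=T_t\mathcal LT_t$, and let $\Pi_t'$ be the complementary projector. Feasibility gives

$$\xi+Q\in\mathcal L_t,\qquad \zeta+P\in\mathcal L_t^\perp. \tag{7}$$

**Lemma 4.2.** *The projector $\Pi_t$, defined for $t\ne0$, extends analytically to $t=0$. The limiting space $\mathcal L_0$ and its orthogonal complement are invariant under each map $A\mapsto A_{(j)}$. Moreover, $Q\in\mathcal L_0$ and $P\in\mathcal L_0^\perp$.*

**Proof:** Call the largest $j$ with $A_{(j)}\ne0$ the degree of $A$. Choose a basis for the elements of $\mathcal L$ of degree at most $0$. Extend it to degree at most $1$, and then to all of $\mathcal L$. The leading parts of this basis are linearly independent.

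For a basis element $A$ of degree $j$, the matrix $t^jT_tAT_t$ is a polynomial in $t$ with value $A_{(j)}$ at zero. These polynomials form a basis of $\mathcal L_t$ whose Gram matrix is invertible at $t=0$. This proves analyticity.

The space $\mathcal L_0$ is spanned by the leading parts, which proves the invariance. The last assertion follows from (7) by letting $t\downarrow0$ along the central path. □

### 4.2. The three multipliers

**Lemma 4.3.** *Consider a strictly feasible pair for which $\|u\|$ and $t$ are sufficiently small. For every $\alpha\in(0,1)$, the Dikin step gives $t^+=\sqrt{1-\alpha}\;t$ and*

$$u_0^+=(1-\alpha)u_0+\alpha r_0,\qquad u_1^+=\frac{(1-\frac32\alpha)u_1+\alpha r_1}{\sqrt{1-\alpha}},\qquad u_2^+=\frac{(1-2\alpha)u_2+\alpha r_2}{1-\alpha}. \tag{8}$$

*Here $r$ does not depend on $\alpha$, and*

$$\|r_0\|+\|r_2\|=O(\|u\|^2+t^2),\qquad \|r_1\|=O(\|u\|^2+t). \tag{9}$$

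*The new pair is strictly feasible whenever $\|u^+\|<1$.*

**Proof:** Work in the coordinates of the current pair, and define $r$ by

$$(\Delta\hat X,\Delta\hat Z)=-(Q,P)-u_0-\tfrac32u_1-2u_2+r. \tag{10}$$

After the step, the pair is $(P+(1-\alpha)Q,\ (1-\alpha)P+Q)$ plus an error whose $j$th part is $(1-(1+j/2)\alpha)u_j+\alpha r_j$. Passing from $t$ to $t^+$ divides the $j$th part of any pair by $(1-\alpha)^{j/2}$. This proves (8), and the last assertion is immediate. We prove (9) in three steps.

*Analyticity.* Put $w:=\xi+\zeta$. By (7),

$$\xi=\Pi_t(I+w)-Q,\qquad \zeta=\Pi_t'(I+w)-P.$$

Since the scaled gap is $n$, we also have $\nu=1+\frac1n\operatorname{Tr}((\hat X\hat Z-I)^2)$. Use these three formulas as definitions for all $(w,t)$ near $(0,0)$. The direction is $(\Pi_tH,\Pi_t'H)$, where

$$\Pi_tH+D(\Pi_t'H)D=-\hat X\hat Z\hat X/\nu. \tag{11}$$

At $(w,t)=(0,0)$, Lemma 4.2 gives $\hat X=\hat Z=D=I$, so the operator on the left is the identity. Hence $r$ is an analytic function of $(w,t)$.

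*Linearization at $t=0$.* Here $\xi\in\mathcal L_0$ and $\zeta\in\mathcal L_0^\perp$. Up to terms of order $\|w\|^2$,

$$D=I+\tfrac12(\xi-\zeta),\qquad \hat X\hat Z\hat X/\nu=I+2\xi+\zeta.$$

The right side of (10) without $r$ is the pair

$$A=-Q-\xi-Q\circ\xi,\qquad B=-P-\zeta-P\circ\zeta.$$

It belongs to $\mathcal L_0\times\mathcal L_0^\perp$ by Lemma 4.2. To the same accuracy,

$$A+DBD=A+B-P\circ(\xi-\zeta)=-I-2\xi-\zeta.$$

Thus $H=A+B$ solves (11) with a residual of order $\|w\|^2$. Consequently $r(w,0)=O(\|w\|^2)$, and $r(w,t)=O(\|w\|^2+|t|)$.

*Parity.* Let $J:=P-Q$. Since $T_{-t}=JT_t$, replacing $(w,t)$ by $(JwJ,-t)$ conjugates all the matrices above by $J$. This conjugation fixes diagonal blocks. Hence $r_0(0,t)$ and $r_2(0,t)$ are even functions of $t$. The Taylor expansions of $r_0$ and $r_2$ therefore have no linear term in $t$ either. Since $\|w\|\le\sqrt2\,\|u\|$, this proves (9). □

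By (8), the lengths $2/3$ and $1/2$ remove the leading terms of $u_1$ and $u_2$. A length close to $1$ does nearly the same for $u_0$, while reducing the gap sharply. This explains the cycle in the algorithm.

## 5. Convergence and complexity analysis

We first show that short steps eventually lead to an opening.

**Lemma 5.1.** *Let $d=0$. If a run has $\kappa\le\tau_0$ and all but finitely many of its steps have length $\alpha_s$, then $\kappa-1=O(\sqrt\mu)$ along it.*

**Proof:** Clearly $t\to0$. Let $\bar\delta$ and $\bar\omega$ be the upper limits of $\delta$ and $\omega$. They are finite, and Lemma 3.2 gives

$$\bar\delta\le\bar\omega/(4n). \tag{12}$$

By (6), $\bar\omega\le n(1+\bar\delta)/2$. Hence $\bar\delta\le1/7$, and eventually $\delta\le0.15$.

We next show that $\omega\le7\delta+O(t)$. Scale the current pair as in the proof of Lemma 4.1, so that $\mu=1$ and the central pair is $(I,I)$. The optimal pair becomes $(X',Z')=(P,Q)+O(t)$. Put

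$$\bar X=D^{-1/2}X'D^{-1/2},\qquad \bar Z=D^{1/2}Z'D^{1/2},\qquad Y=\bar X+\bar Z.$$

Then $\bar X,\bar Z\succeq0$ and $\bar Z\bar X=0$. Lemma 2.2 gives, with $\eta=0.55\,\delta$,

$$\|Y-I\|\le2(2\eta+\eta^2)+O(t)\le2.3\,\delta+O(t).$$

Thus $F:=Y-V$ satisfies $\|F\|\le2.83\,\delta+O(t)$. For $G:=V+D_V$, in the notation of Section 3,

$$\|G\|^2=\nu^{-2}\sum_iw_i(w_i-\nu)^2\le\sum_iw_i(w_i-1)^2\le1.15\,\delta^2.$$

Here we used $\nu\ge1$ and the fact that $s=\nu$ minimizes $\sum_iw_i(w_i-s)^2$.

Let $\Pi$ be the orthogonal projector onto $D^{-1/2}\mathcal LD^{-1/2}$, and let $\Pi'$ be its complement. We have $\Pi'(V-\bar X)=0$, $\Pi(V-\bar Z)=0$ and $D_X=\Pi D_V$. Therefore

$$E_X:=D_X+\bar Z=\Pi'F+\Pi G,\qquad E_Z:=D_Z+\bar X=\Pi F+\Pi'G.$$

It follows that

$$e:=(\|E_X\|^2+\|E_Z\|^2)^{1/2}=(\|F\|^2+\|G\|^2)^{1/2}\le3.1\,\delta+O(t).$$

Now $D_XD_Z=E_XE_Z-E_X\bar X-\bar ZE_Z$ and $\|Y\|_2\le1.35+O(t)$. Hence

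$$\omega\le\sqrt2\,\|Y\|_2\,e+\tfrac12e^2\le7\delta+O(t).$$

Since $n\ge2$, inequality (12) yields $\bar\delta\le\frac78\bar\delta$. Thus $\delta\to0$, and $u\to0$ by Lemma 4.1.

Finally, let $\theta=1-\alpha_s$. For $\alpha=\alpha_s$, all three multipliers in (8) lie in $[0,\theta]$. So eventually

$$\|u^+\|\le\theta\|u\|+O(\|u\|^2+t)\le\theta^{3/4}\|u\|+O(t).$$

Since $t^+=\theta^{1/2}t$, the ratio $\|u\|/t$ stays bounded. Lemma 4.1 completes the proof. □

To follow a cycle, we use the weighted error $\rho:=\|u_0\|+\|u_1\|^2+\|u_2\|$.

**Lemma 5.2.** *Let $d=0$ and $K\ge1$. If $g$ is sufficiently small and $\rho\le Kg^{3\gamma/2}$, then the trials $j=1,2,3$, applied in turn, are all accepted. The resulting pair has $g'=(g/6)^{1+\gamma}$ and $\rho'\le(g')^{3\gamma/2}$.*

**Proof:** Throughout, $g$ denotes the relative gap at the start of the cycle, and constants may depend on $K$. The three steps multiply the gap by $1/3$, $1/2$ and $(g/6)^\gamma$. Since $\gamma<1/3$, we have $t=O(g^{3\gamma/2})$. Successive use of (8) and (9) gives the following orders.

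| | $u_0$ | $u_1$ | $u_2$ |
|---|---|---|---|
| at the start | $g^{3\gamma/2}$ | $g^{3\gamma/4}$ | $g^{3\gamma/2}$ |
| after $\alpha=2/3$ | $g^{3\gamma/2}$ | $g^{3\gamma/2}$ | $g^{3\gamma/2}$ |
| after $\alpha=1/2$ | $g^{3\gamma/2}$ | $g^{3\gamma/2}$ | $g^{3\gamma}$ |
| after $\alpha=1-(g/6)^\gamma$ | $g^{5\gamma/2}$ | $g^{\gamma}$ | $g^{2\gamma}$ |

Indeed, in the first step $r=O(g^{3\gamma/2})$ and the multiplier of $u_1$ vanishes. In the other two steps, $r_0,r_2=O(g^{3\gamma})$ and $r_1=O(g^{3\gamma/2})$. In the second step the multiplier of $u_2$ vanishes.

Each new pair is therefore strictly feasible and has $\kappa-1=O(g^\gamma)$. Each acceptance tolerance is at least $(g')^{\gamma/2}$, and $\gamma(1+\gamma)/2<\gamma$. So all three trials are accepted for small $g$.

Finally, $\rho'=O(g^{2\gamma})$, and $2\gamma>\frac32\gamma(1+\gamma)$ because $\gamma<1/3$. Hence $\rho'\le(g')^{3\gamma/2}$ for small $g$. □

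**Theorem 5.1.** *Let $(X^0,Z^0)$ be strictly feasible, $\tau_0\ge\max\{2,\kappa(X^0Z^0)\}$ and $0<\gamma<1/3$.*

*(i) All iterates of the algorithm are strictly feasible with $\kappa\le\tau_0$, and it stops within $\lceil8\tau_0nL\rceil$ iterations.*

*(ii) Suppose a strictly complementary solution exists. If the stopping test is omitted, there is an index $k_0$ such that*

$$g_{k+3}\le g_k^{1+\gamma}\qquad(k\ge k_0),$$

*and $\|X^k-X^*\|+\|Z^k-Z^*\|=O(g_k^{\gamma/2})$. For $L\ge1$, the stopping test is met within*

$$k_0+3\left\lceil\frac{\ln L}{\ln(1+\gamma)}\right\rceil$$

*iterations. The index $k_0$ depends on the problem, the start, $\tau_0$ and $\gamma$, but not on $\varepsilon$.*

**Proof:** (i) Accepted trials give $\kappa\le2\le\tau_0$, and Lemma 3.1 covers the short steps. Every step has length at least $\alpha_s$, except possibly the third step of a cycle. That step follows two others whose combined gap factor is $1/6\le(1-\alpha_s)^3$. Hence $g_k\le(1-\alpha_s)^k\le e^{-k\alpha_s}$, which gives the bound.

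(ii) At an opening with small $g$, Lemma 4.1 gives $\|u\|=O(\delta+t)=O(g^{3\gamma/2})$. So Lemma 5.2 applies with a fixed $K$. It applies again after each cycle, and no further rejection occurs.

An opening precedes the first rejection and lies between any two successive rejections. Since $g_k\to0$, there are only finitely many rejections. If only short steps were taken from some point on, Lemma 5.1 would give $\kappa-1=O(g^{1/2})$. As $3\gamma/2<1/2$, this would force another opening. Hence the algorithm eventually takes only accepted trial steps.

From then on, any three consecutive steps starting at index $k$ include one with gap factor at most $g_k^\gamma$. Thus $g_{k+3}\le g_k^{1+\gamma}$. Enlarging $k_0$ so that $g_{k_0}\le1/e$ gives the iteration count. The acceptance test and Lemma 4.1 give $\|u\|=O(g^{\gamma/2})$. Undoing the scaling yields the bound on the distance to $(X^*,Z^*)$. □

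### 5.1. A note on the lengths 1/2 and 2/3

Near the central path, neither length can be dispensed with in general. Consider the problem $\min\{X_{22}:X_{11}=1,\ X\succeq0\}$ of order two. It has $d=0$, and its feasible pairs have the form

$$X=\begin{pmatrix}1&x\\x&y\end{pmatrix},\qquad Z=\begin{pmatrix}z&0\\0&1\end{pmatrix}.$$

**Proposition 5.1.** *For each $\eta>0$ there is a $\tau>1$ such that every run on this problem with $\kappa\le\tau$ has the following properties.*

*(i) If $|\alpha_k-\frac23|\ge\eta$ for all $k$, then $\operatorname{Tr}(X^kZ^k)\ge\eta^{2k}x_0^2$.*

*(ii) If $x_0=0$ and $|\alpha_k-\frac12|\ge\eta$ for all $k$, then $\operatorname{Tr}(X^kZ^k)\ge\eta^k|y_0-z_0|$.*

**Proof:** From $DZD=X$ we obtain $D_{12}/D_{11}=x/(1+\det D)$ and $\det D=\sqrt{(y-x^2)/z}$. The first row of (1) then gives $\Delta x=-cx$, where

$$c=\frac1\nu\left(y+z-\frac{z+x^2}{1+\sqrt{(y-x^2)/z}}\right).$$

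As $\kappa\to1$, we have $Z^{1/2}XZ^{1/2}/\nu\to I$. Hence $y/\nu\to1$, $z/\nu\to1$ and $x^2/\nu\to0$, so $c\to3/2$.

Choose $\tau$ so that $|c-\frac32|\le\eta/2$. In case (i), $|x_{k+1}|\ge\eta|x_k|$, and the gap $y+z$ is at least $x^2$.

If $x=0$, it remains zero, and $\Delta y-\Delta z=-c'(y-z)$ with $c'=(y+z)/\nu$. Choose $\tau$ so that also $|c'-2|\le\eta$. In case (ii), each step then multiplies $|y-z|$ by at least $\eta$. □

## 6. Dikin steps without strict complementarity

We now allow any defect $d$. The first lemma shows that, after a very large gap reduction, the new iterates nearly have the ranks of $X^*$ and $Z^*$, or less, when measured against the old ones.

**Lemma 6.1.** *Fix $\tau\ge1$. Let $(X,Z)$ be strictly feasible with $\kappa\le\tau$ and $\mu$ sufficiently small. Let $(X^+,Z^+)$ be feasible with gap $\theta n\mu$, where $0<\theta\le1$. Then*

$$X^+\preceq2nX^*+C_1\theta^{1/q}X,\qquad Z^+\preceq2nZ^*+C_1\theta^{1/q}Z.$$

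*Here $q$ is as in (F1), and $C_1$ depends only on the problem and $\tau$.*

**Proof:** For $0\le s\le1$, with $X(0):=X^*$, put

$$\Phi(s)=X(\mu)^{-1/2}X(\mu s^q)X(\mu)^{-1/2}.$$

By (F1), $X(\mu s^q)$ is a polynomial in $s$ of degree less than $q$, plus a remainder $O(\mu s^q)$. Also, $X(\mu)^{-1}=Z(\mu)/\mu=O(1/\mu)$. Thus $\Phi(s)$ is a polynomial of degree less than $q$ plus $O(s^q)$, uniformly for small $\mu$.

By Lemma 2.1, $0\preceq\Phi(s)\preceq2nI$. The polynomial is therefore uniformly bounded on $[0,1]$, and so are its coefficients. Hence $\Phi(s)-\Phi(0)=O(s)$, which means

$$X(\theta\mu)\preceq X^*+O(\theta^{1/q})X(\mu).$$

Combine this with $X^+\preceq2nX(\theta\mu)$ and $X(\mu)\preceq2n\tau X$. The proof for $Z$ is the same. □

**Theorem 6.1.** *Suppose a problem has a run with $\kappa\le\tau$ and $\sup_k\alpha_k=1$, as is the case for any superlinear run with $\kappa\le\tau$. Then $d\le\bar\beta(\tau)(n-d)$, with $\bar\beta$ given by (2). In particular, $d\le n/9$, and $d=0$ if $\tau\le2$.*

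**Proof:** The hypothesis implies $\mu_k\to0$. In the scaled space of iteration $k$, define

$$U_k=\frac{V}{\sqrt\nu},\qquad A_k=\frac{V+\alpha_kD_X}{\sqrt\nu},\qquad B_k=\frac{V+\alpha_kD_Z}{\sqrt\nu}.$$

These matrices are positive definite and satisfy

$$A_k+B_k=2U_k-\alpha_kU_k^3,\qquad \operatorname{Tr}(U_k^4)=\operatorname{Tr}(U_k^2). \tag{13}$$

The eigenvalues of $U_k^2$ lie in $[1/\tau,\tau]$, so all three sequences are bounded. Pass to a subsequence on which $\alpha_k\to1$ and the matrices converge to $U\succ0$, $A$ and $B$.

By Lemma 6.1, $A_k$ is bounded above by a positive semidefinite matrix of the same rank as $X^*$, plus a matrix tending to zero. Thus $\operatorname{rank}A\le\operatorname{rank}X^*$. Similarly, $\operatorname{rank}B\le\operatorname{rank}Z^*$. It follows that $A+B=U(2I-U^2)$ has nullity at least $d$. So $U^2$ has the eigenvalue $2$ with multiplicity at least $d$.²

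Suppose $d\ge1$, since otherwise there is nothing to prove. The other $n-d$ eigenvalues $\lambda_i$ of $U^2$ are at least $2/\tau$. The trace identity in (13) gives

$$2d=\sum_{i=1}^{n-d}\lambda_i(1-\lambda_i)\le(n-d)\max_{\lambda\ge2/\tau}\lambda(1-\lambda)\le2(n-d)\bar\beta(\tau).\qquad\square$$

Together with Theorem 5.1 for $\tau_0=2$, this gives a complete answer in the neighbourhood $\kappa\le2$.

**Corollary 6.1.** *From a strictly feasible pair with $\kappa\le2$, there is a superlinear run with $\kappa\le2$ if and only if the problem has a strictly complementary solution.*

In every larger neighbourhood, some problems with $d>0$ admit superlinear runs.

**Theorem 6.2.** *Let $d\ge1$, let $n-d$ be even, and suppose $d\le\bar\beta(\tau)(n-d)$. There is a problem of order $n$ and defect $d$ with the following property. For every central pair and every sequence of positive numbers $\theta_k$, some run from that pair satisfies $\kappa\le\tau$ and*

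$$g_{k+1}\le\theta_kg_k\qquad(k\ge1).$$

**Proof:** *The problem.* Put $h=(n-d)/2$ and $\beta=d/(n-d)$. Define the block diagonal matrices

$$X[x,y]=\Big(I_h\otimes\begin{pmatrix}1&x\\x&y\end{pmatrix}\Big)\oplus\frac{x}{\sqrt\beta}I_d,\qquad Z[x,y]=\Big(I_h\otimes\begin{pmatrix}y&-x\\-x&1\end{pmatrix}\Big)\oplus\frac{x}{\sqrt\beta}I_d.$$

Let the primal equations describe the affine plane $\{X[x,y]\}$, and let $C=Z[0,0]$. Then $\mathcal L$ is spanned by $\partial_xX$ and $\partial_yX$. Both $\partial_xZ$ and $\partial_yZ$ are orthogonal to $\mathcal L$, because $-2h+d/\beta=0$. So every $Z[x,y]$ satisfies the dual equations.

The pair $(X[0,0],C)$ has zero gap, and both matrices have rank $h$. The primal objective is $hy$, so the primal solution is unique. Any dual solution $Z$ is complementary to $X[0,0]$ and therefore vanishes in the first row and column of each $2\times2$ block. The equation $\langle Z,\partial_xX\rangle=0$ then forces its last diagonal block to vanish. Hence $\operatorname{rank}Z\le h$, and the defect is $d$.

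*The steps.* Consider pairs $(X[x,y],Z[x,y])$ with $x>0$ and $p:=y-x^2>0$. The product $XZ$ equals $pI$ on the $2\times2$ blocks and $\ell I$ on the last block, where $\ell:=x^2/\beta$. Put $s:=p/\ell$. The central path is given by $s=1$, and the gap is $2h\ell(s+\beta)$.

On a $2\times2$ block we have $Z_b=pX_b^{-1}$ and $D_b=X_b/\sqrt p$. Differentiating the first identity shows that a variation of $(x,y)$ satisfies

$$\Delta X_b+D_b\Delta Z_bD_b=\frac{\Delta y-2x\Delta x}{p}\,X_b.$$

On the last block, $D=I$. Thus (1) is solved within this family by

$$\Delta x=-\frac{\ell x}{2\nu},\qquad \Delta y-2x\Delta x=-\frac{p^2}{\nu}.$$

For the step length $\alpha=2(1-\epsilon)\nu/\ell$, with $0<\epsilon<1$, we obtain $x^+=\epsilon x$, $\ell^+=\epsilon^2\ell$ and

$$s^+=\psi_\epsilon(s):=\frac{s-2(1-\epsilon)s^2-\beta(1-\epsilon)^2}{\epsilon^2}. \tag{14}$$

The step is strictly feasible whenever $s^+>0$.

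*The run.* Since $d\ge1$, the hypothesis forces $\tau>2$. Let $\sigma=\max\{1/\tau,1/4\}$, so that $\beta\le\bar\beta(\tau)=\sigma-2\sigma^2$. For $s\in[\sigma,1]$, we have $\kappa=1/s\le\tau$. If $\epsilon\le1/8$, then

$$\psi_\epsilon(\sigma)\ge\frac{2\sigma^2}{\epsilon}\ge1,\qquad \psi_\epsilon(1)<0.$$

Hence the image of $[\sigma,1]$ under $\psi_\epsilon$ contains $[\sigma,1]$.

For $k\ge1$, choose $\epsilon_k\in(0,1/8]$ with $4\epsilon_k^2\le\theta_k$, and set $s_{k+1}=\psi_{\epsilon_k}(s_k)$. The values $s_1$ for which $s_1,\dots,s_k\in[\sigma,1]$ form a decreasing sequence of nonempty compact sets. Choose $s_1$ in their intersection. Then $s_1<1$, and

$$\frac{g_{k+1}}{g_k}=\epsilon_k^2\,\frac{s_{k+1}+\beta}{s_k+\beta}\le4\epsilon_k^2\le\theta_k.$$

It remains to reach $s_1$ from the central path. By (14), $\psi_\epsilon(1)$ tends to $1$ as $\epsilon\uparrow1$ and is negative at $\epsilon=1/2$. Some $\epsilon\in(1/2,1)$ therefore gives $\psi_\epsilon(1)=s_1$, which supplies the first step. □

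The choice $n=9$, $d=1$, $\tau=4$ attains the bound $d=n/9$.³

## Notes

1. The original normalization puts the step of length one on the boundary of the Dikin ellipsoid. The trial steps used here may leave that ellipsoid.
2. For the classical affine scaling direction $D_V=-V$, the same argument gives $A+B=U\succ0$. For that direction, a superlinear run with bounded $\kappa$ therefore requires $d=0$.
3. Theorem 6.2 concerns particular problems and tailored step lengths. It does not give a superlinear rule for every problem with $d\le n/9$. Theorem 6.1 does not cover runs with unbounded $\kappa$. We give no bound on $k_0$ in Theorem 5.1, and we do not claim that its orders are optimal.

## References

Bruin, H., Fokkink, R., Gu, G., and Roos, C. (2014). On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization. arXiv:1409.6108.

De Klerk, E., Roos, C., and Terlaky, T. (1998). Polynomial primal-dual affine scaling algorithms in semidefinite programming. *Journal of Combinatorial Optimization* 2, 51–69.

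Dikin, I.I. (1967). Iterative solution of problems of linear and quadratic programming. *Doklady Akademii Nauk SSSR* 174, 747–748.

Jansen, B., Roos, C., and Terlaky, T. (1996). A polynomial primal-dual Dikin-type algorithm for linear programming. *Mathematics of Operations Research* 21, 341–353.

Kojima, M., Shida, M., and Shindoh, S. (1998). Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs. *Mathematical Programming* 80, 129–160.

Luo, Z.-Q., Sturm, J.F., and Zhang, S. (1998). Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM Journal on Optimization* 8, 59–81.

Mizuno, S. (1996). A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition. *Mathematics of Operations Research* 21, 382–400.

Mohammad-Nezhad, A., Sampourmahani, P., and Terlaky, T. (2026). Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080.

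Mohammad-Nezhad, A. and Terlaky, T. (2017). A polynomial primal-dual affine scaling algorithm for symmetric conic optimization. *Computational Optimization and Applications* 66, 577–600.

Monteiro, R.D.C. and Wright, S.J. (1994). Local convergence of interior-point algorithms for degenerate monotone LCP. *Computational Optimization and Applications* 3, 131–155.

Potra, F.A. (2008). Primal-dual affine scaling interior point methods for linear complementarity problems. *SIAM Journal on Optimization* 19, 114–143.

Tsuchiya, T. and Monteiro, R.D.C. (1996). Superlinear convergence of the affine scaling algorithm. *Mathematical Programming* 75, 77–110.
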